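# Strong approximation in AMG for graph Laplacians: interpolation of radius log log n, and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Vassilevski modify an algebraic multigrid (AMG) coarse space having the weak approximation property (WAP) so that it approximates in energy. To give the strong approximation property (SAP), their estimate needs supports whose radius is logarithmic in the condition number. On a graph, such supports can fill the prolongation matrix. We consider $n\times n$ graph Laplacians, and symmetric diagonally dominant M-matrices, with the WAP for aggregates of bounded size and with a diagonal scaling whose average entry is comparable to its smallest. We prove that, with an arbitrarily small fixed fraction of $n$ additional coarse variables, there exists an interpolation with the SAP, radius $O(\log\log n)$ and $O(\log n)$ nonzeros per row. Our lower bounds concern prolongations with the SAP and at most $n/2$ columns that are stable with respect to injection, or to a restriction on bounded connected aggregates. On certain unweighted graphs of fixed degree, their radius $\nu$ is $\Omega(\log\log n)$ and they have $\Omega(n\log n/\nu)$ nonzeros. On a second family, the number of nonzeros is superlinear whatever the radius.

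## 1. Introduction

An AMG coarse space can be used inside a solver for $Au=f$, or as a reduced model of that system. The WAP is enough for the first purpose. The second calls for the SAP, a bound on the Galerkin error in terms of $f$.

Hu and Vassilevski [1], building on Målqvist and Peterseim [2], pass from one property to the other by modifying an aggregation prolongation with WAP constant $\eta_w$. With a diagonal scaling $D$ and a Chebyshev polynomial of degree $j$, their prolongation $\widetilde P_j$ satisfies

$$\min_{u_c}\|u-\widetilde P_ju_c\|_A\le \eta_w\|D^{-1/2}Au\|+2\eta_w\Big(\frac{\eta_w-1}{\eta_w+1}\Big)^j\|u\|_A. \tag{1.1}$$

Absorbing the last term takes a degree of order $\eta_w\log\kappa$, where $\kappa=1/\lambda_{\min}(D^{-1}A)$. On a mesh this causes polylogarithmic fill. On a general graph, a ball of that radius may contain every vertex. The experiments in [1] show rapid fill on networks, and the authors leave its control for later work.

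The published bounds that we know for general matrices also have a logarithmic radius [3]; see [4] for a recent construction on networks. In $\mathbb R^d$, super-localization [5], whose local decay rate was proved in [6], aims to lower the logarithm to its power $(d-1)/d$. That argument depends on Euclidean geometry. In the opposite direction, Ye [7] rules out convergence of deterministic constructions with bounded supports and multiplicity that see only nearby coefficients. His bound does not cover bases designed with knowledge of the whole operator.

This paper determines the necessary radius for graph Laplacians within the class described in the abstract, and nearly determines the fill at that radius. Under the assumptions stated there, Theorem 4.3 removes the last term of (1.1) with radius $O(\log\log n)$ and $O(\log n)$ nonzeros per row. It assumes nothing about volume growth, maximal degree or condition number. The price is a larger constant and $O(\varepsilon n)$ more coarse variables, for any fixed $\varepsilon>0$. It is an existence theorem, and we give no fast setup algorithm.

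Theorem 5.2 shows that this radius is optimal in that class, and that at this radius the fill is optimal up to a factor $\log\log n$. Theorem 5.4 excludes $O(n)$ nonzeros for every sparsity pattern. Both allow the coarse variables and the weights to depend on the whole matrix.

The upper bound rests on the fact that, on any graph, smooth vectors lie locally near a space of dimension $O(\log n)$. We derive this from Gaussian optimal transport. Entropy has been used before to control harmonic functions [8] and electrical flows [9]. Our comparison of quadratic forms on successive layers is in the spirit of [10, 6]. Other borrowed tools are credited where they are used.

Section 2 fixes the setting. The local dimension bound is proved in Section 3, and the interpolation is constructed in Section 4. Section 5 contains the lower bounds, and Section 6 lists what remains open.

## 2. Approximation properties and the random walk

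### 2.1. The Weak and the Strong Approximation Property

Let $A$ be a symmetric matrix indexed by $V=\{1,\dots,n\}$, $n\ge3$, with nonpositive off-diagonal entries and nonnegative row sums. Distances refer to the graph of $A$. Let $D\succeq A$ be a positive diagonal matrix, and put

$$L=D^{-1}A,\qquad \mu_x=\frac{D_{xx}}{\operatorname{tr}D},\qquad \|u\|_\mu^2=\sum_x\mu_xu(x)^2,\qquad \chi=\frac1{n\min_x\mu_x}.$$

Thus $|X|\le\chi n\,\mu(X)$ for $X\subset V$. If $D=\|A\|I$, then $\chi=1$ for any edge weights. For a connected unweighted graph with $D=2\operatorname{diag}A$, the number $\chi$ is at most the average degree. The letter $c$ denotes positive constants, which are absolute in Sections 2–4.

As in [1], we start from a prolongation $P_0$ with $n_c$ independent columns, block diagonal with respect to aggregates of at most $m$ vertices. We assume the WAP

$$\min_{v_c}\|v-P_0v_c\|_D\le\eta_w\|v\|_A\qquad\text{for all }v. \tag{2.1}$$

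We seek a prolongation $P$ and a restriction $R$ such that

$$\|u-PRu\|_D\le K\|D^{-1/2}Au\|\qquad\text{for all }u. \tag{2.2}$$

Since $A\preceq D$, this bounds the Galerkin error in energy by $K\|D^{-1/2}Au\|$. For $D=\|A\|I$, that is the SAP of [1] with $\eta_s=K^2$.

Conversely, suppose that the energy bound holds with constant $\eta$, that $RP=I$, and that $\ker A\subset\operatorname{Range}(P)$. The Aubin–Nitsche argument gives $u_c$ with $\|u-Pu_c\|_D\le\eta^2\|D^{-1/2}Au\|$. Applying $I-PR$ to this error yields (2.2) with $K=(1+\|PR\|_D)\eta^2$. So (2.2) expresses the SAP together with stability of $PR$.

The prolongations in (1.1) are stable in this sense. With $R=(P_0^TDP_0)^{-1}P_0^TD$, they satisfy $R\widetilde P_j=I$ and $\|\widetilde P_jR\|_D\le1+2\eta_w^2$.

### 2.2. Coarse Points from the WAP

Until the last step of Theorem 4.3, we take $A$ nonsingular. The matrix $I-L$ is substochastic. It defines a random walk, whose missing mass goes to an absorbing vertex $o$. Vectors in $\mathbb R^n$ are extended by zero at $o$.

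For $C_1\subset V$ and $F=V\setminus C_1$, let $\Gamma$ be $(L_{FF})^{-1}$, extended by zeros. Its entries count expected visits before the walk reaches $C_1\cup\{o\}$. It is nonnegative and self-adjoint with respect to $\mu$. Hence, if $\Gamma\mathbf 1\le\tau$, then

$$\sum_x\mu_x(\Gamma g)(x)\le\tau\sum_x\mu_xg(x)\qquad\text{for }g\ge0. \tag{2.3}$$

**Lemma 2.1.** *Assume (2.1), and let $0<\delta<1$. There is a set $C_1$ with $|C_1|\le n_c+\chi\delta n$ for which $\Gamma\mathbf 1\le\tau:=(m+1)^2\eta_w^2\delta^{-1/2}$.*

*Proof.* In each block of $D^{1/2}P_0$, select rows forming a square submatrix of largest absolute determinant. Let $C_0$ be the set of selected vertices, and let $\mathcal I$ interpolate at $C_0$ from $\operatorname{Range}(P_0)$. By Cramer's rule, the blocks of $D^{1/2}\mathcal ID^{-1/2}$ have entries in $[-1,1]$, so $\|\mathcal I\|_D\le m$.

If $v$ vanishes on $C_0$, then $v=(I-\mathcal I)(v-P_0v_c)$ for every $v_c$, and therefore $\|v\|_D\le(m+1)\eta_w\|v\|_A$. The expected hitting time $h$ of $C_0\cup\{o\}$ thus satisfies $\|h\|_\mu\le(m+1)^2\eta_w^2$. Hence $\mu\{h>\tau\}\le\delta$. Take $C_1=C_0\cup\{h>\tau\}$, noting that a larger set is hit sooner. ∎

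We fix such a set $C_1$ from now on.

## 3. A second order Poincaré inequality

In this section we construct local spaces of dimension $O(\log n)$ that approximate every $u$ with an error controlled by $Lu$. Put $\ell=\log(n+1)$ and $k=\lceil20\ell\rceil$.

### 3.1. Tangent Spaces of a Finite Point Set

**Lemma 3.1.** *For every $U:V\cup\{o\}\to\mathbb R^N$ there are numbers $\psi(x)$, vectors $T_x$ with $|T_x|^2\le2\ell$, and subspaces $\Phi_x$ with $\dim\Phi_x\le4\ell$, such that for all $x,y$,*

$$\beta(x,y):=\psi(y)-\psi(x)-\langle T_x,U(y)-U(x)\rangle\ \ge\ \tfrac12\operatorname{dist}\big(U(y)-U(x),\Phi_x\big).$$

*Proof.* After merging equal values of $U$, we have $M\le n+1$ distinct points. Let $g$ be a standard Gaussian vector. As is usual in semidiscrete transport [11], minimize

$$\mathbb E\max_y\big(\langle g,U(y)\rangle-\psi(y)\big)\quad\text{subject to}\quad\sum_y\psi(y)=0.$$

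The objective is at least $-\min\psi$, so a minimizer exists. It is differentiable because ties have probability zero. At the minimizer, each of the convex cells $\Omega_x=\{g:\text{the maximum is attained at }x\}$ has probability $1/M$.

Let $T_x$ and $\Sigma_x$ be the mean and covariance of $g$ conditioned on $\Omega_x$. The entropy of this conditional law is at most that of a Gaussian with covariance $\Sigma_x$. In terms of the eigenvalues $\sigma_i$ of $\Sigma_x$, this says

$$|T_x|^2+\sum_i(\sigma_i-1-\log\sigma_i)\le2\log M.$$

All summands are nonnegative, and those with $\sigma_i<1/4$ exceed $1/2$. Let $\Phi_x$ be spanned by the corresponding eigenvectors. Then $\dim\Phi_x\le4\ell$.

Conditioned on $\Omega_x$, the variable $Z=\psi(y)-\psi(x)-\langle g,U(y)-U(x)\rangle$ is nonnegative and has mean $\beta(x,y)$. By Prékopa's theorem its tail function $S$ is log-concave, so $S(a+b)\le S(a)S(b)$. Integration over $a,b\ge0$ gives $\mathbb EZ^2\le2(\mathbb EZ)^2$. Therefore

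$$\beta(x,y)^2\ge\operatorname{Var}Z\ge\tfrac14\operatorname{dist}\big(U(y)-U(x),\Phi_x\big)^2.\qquad∎$$

### 3.2. Local Spaces for a Given Family of Vectors

Fix a radius $\nu\ge1$, and start the walk at $x\in F$. For $j\le\nu$, let $Y_j$ be its position when it first lies in $C_1\cup\{o\}$ or at distance $j$ from $x$. Write $Y=Y_\nu$.

A function $f$ on the possible values of $Y$ has a harmonic extension $\hat f$, depending on $x$. The sequence $\hat f(Y_j)$ is a martingale ending in $f(Y)$. For $u\in\mathbb R^n$, summing the expected increments along the walk gives the pointwise bound

$$|u-\hat u|\le\Gamma|Lu|. \tag{3.1}$$

The same bound holds for vector-valued $u$.

**Lemma 3.2.** *Let $U=(u_1,\dots,u_N)$ with $\sum_i\|Lu_i\|_\mu^2=1$. With $\Phi_x$ from Lemma 3.1, put $b_x=\mathbb E_x\operatorname{dist}(U(Y)-U(x),\Phi_x)$. Then*

$$\sum_{x\in F}\mu_xb_x\le b:=8\tau\sqrt{2\ell}.$$

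*Proof.* Normalize $\psi(o)=0$ and put $\Lambda=\sqrt{2\ell}$. Note that $\sum_x\mu_x|LU(x)|\le1$. Averaging $\beta(x,\cdot)\ge0$ over one step of the walk gives $L\psi(x)\le\Lambda|LU(x)|$.

Next, $\psi-\langle T_o,U\rangle=\beta(o,\cdot)\ge0$ and $\mathbf 1^TA\ge0$. Hence $\sum_x\mu_xL\psi(x)\ge-\Lambda$. Together, these bounds give $\sum_x\mu_x|L\psi(x)|\le3\Lambda$.

By Lemma 3.1 and (3.1),

$$b_x\le2\,\mathbb E_x\beta(x,Y)\le2\,\Gamma\big(|L\psi|+\Lambda|LU|\big)(x).$$

Now apply (2.3). ∎

### 3.3. Local Spaces for All Vectors

A *weight at $x$* is a function $\varphi\ge1$ on the possible values of $Y$ with $\mathbb E_x\varphi(Y)\le2$. It defines the Hilbert norm $\|f\|_{x,\varphi}^2=\mathbb E_x[f(Y)^2/\varphi(Y)]$.

**Theorem 3.3.** *There is a set $X\subset F$ with $\mu(X)\le2\delta$, and for each $x\in F\setminus X$ a weight $\varphi_x$ and a space $\mathcal E_x$ of dimension at most $k$, such that*

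$$\sum_{x\in F\setminus X}\mu_x\min_{h\in\mathcal E_x}\|u-h\|_{x,\varphi_x}^2\le\frac{c\,\tau^2k}{\delta}\,\|Lu\|_\mu^2\qquad\text{for all }u. \tag{3.2}$$

*Proof.* A *choice* $\omega$ consists of a set $X^\omega$ with $\mu(X^\omega)\le\delta$ and, for $x\in F\setminus X^\omega$, a weight $\varphi_x^\omega$ and a space $\mathcal E_x^\omega$ of dimension at most $k/4$. It defines the quadratic forms

$$Q_x^\omega(f)=\min_{h\in\mathcal E_x^\omega}\|f-h\|_{x,\varphi_x^\omega}^2,\qquad Q^\omega=\sum_{x\in F\setminus X^\omega}\mu_xQ_x^\omega.$$

Given $U$ as in Lemma 3.2, put $r_x(y)=\operatorname{dist}(U(y)-U(x),\Phi_x)$ and choose

$$X^\omega=\{x:b_x>b/\delta\},\qquad\varphi_x^\omega=1+r_x/b_x,\qquad\mathcal E_x^\omega=\{a_0+\langle a,U\rangle:a_0\in\mathbb R,\ a\in\Phi_x\}.$$

If $b_x=0$, take $\varphi_x^\omega=1$. Then $\sum_iQ_x^\omega(u_i)\le\mathbb E_x[(r_x^2/\varphi_x^\omega)(Y)]\le b_x^2$, and so $\sum_iQ^\omega(u_i)\le b^2/\delta$.

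Represent the forms in an orthonormal basis for the norm $\|Lu\|_\mu$. We have shown that for every $\Theta\succeq0$ of trace one, some choice has $\operatorname{tr}\Theta Q^\omega\le b^2/\delta$. By the separation theorem, the convex hull of the $Q^\omega$ meets the open convex set $\{Q\prec2b^2\delta^{-1}I\}$. Thus some random choice, taking finitely many values, satisfies

$$\mathbb E\,Q^\omega(u)\le2b^2\delta^{-1}\|Lu\|_\mu^2\qquad\text{for all }u.$$

Let $X$ consist of the vertices lying in $X^\omega$ with probability above $1/2$. Then $\mu(X)\le2\delta$. For $x\in F\setminus X$, let $\mathbb E'$ denote expectation conditioned on $x\notin X^\omega$, and put $\bar Q_x=\mathbb E'Q_x^\omega$ and $\varphi_x=\mathbb E'\varphi_x^\omega$. Then

$$\sum_{x\in F\setminus X}\mu_x\bar Q_x(u)\le4b^2\delta^{-1}\|Lu\|_\mu^2. \tag{3.3}$$

It remains to extract a single space. Work in the norm $\|\cdot\|_{x,\varphi_x}$. Let $J$ be multiplication by $(\varphi_x/(\varphi_x+\varphi_x^\omega))^{1/2}$, and let $\Pi$ be the orthogonal projection onto $J\mathcal E_x^\omega$. Then $Q_x^\omega\succeq J^2-J\Pi J$. Jensen's inequality gives $\mathbb E'J^2\succeq I/2$, while $\mathbb E'J\Pi J$ is positive semidefinite with trace at most $k/4$.

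Consequently, $\bar Q_x$ has at most $k$ eigenvalues below $1/4$. Let $\mathcal E_x$ be spanned by their eigenvectors. As $\bar Q_x\succeq0$, we have $\operatorname{dist}(f,\mathcal E_x)^2\le4\bar Q_x(f)$, and (3.3) gives (3.2). ∎

## 4. Local and sparse interpolation with the SAP

We now add random coarse points. They determine the functions in $\mathcal E_x$ near $x$ after only $O(\log k)$ layers, which is the source of the double logarithm.

### 4.1. Sampling Lemmas

**Lemma 4.1.** *Let $0\preceq M_0\preceq\dots\preceq M_r$ be matrices of order at most $k$, and let $0<\varepsilon<1$. Let $N_1,\dots,N_r$ be independent, with $0\preceq N_j\preceq M_j$ and $\mathbb EN_j\succeq\varepsilon M_j$. Then, with probability at least $1-2ke^{-\varepsilon r/2}$,*

$$M_0\preceq(1+\varepsilon)^r\sum_jN_j.$$

*Proof.* For $t>0$, put

$$B_r=tI,\qquad B_{j-1}=(1+\varepsilon)B_j+N_j,\qquad\Psi_j=\operatorname{tr}M_j(M_j+B_j)^{-1}.$$

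Condition on $B_j$, and write $S=M_j+B_j$ and $E=\varepsilon B_j+N_j$. Then $0\preceq E\preceq S$ and $\mathbb EE\succeq\varepsilon S$. Since $(1+a)^{-1}\le1-a/2$ on $[0,1]$,

$$\mathbb E(S+E)^{-1}\preceq S^{-1}-\tfrac12S^{-1}(\mathbb EE)S^{-1}\preceq(1-\varepsilon/2)S^{-1}.$$

The quantity $\operatorname{tr}M(M+B)^{-1}=\operatorname{tr}\big(I-B(M+B)^{-1}\big)$ increases with $M$. Hence $\Psi_{j-1}\le\operatorname{tr}M_j(S+E)^{-1}$, and induction gives $\mathbb E\Psi_0\le ke^{-\varepsilon r/2}$.

With the stated probability, $\Psi_0\le1/2$, and then $M_0\preceq B_0\preceq(1+\varepsilon)^r(tI+\sum_jN_j)$. The events defined by the outer inequality are nested, so we may let $t\downarrow0$. ∎

We use two published theorems.

*Dolbeault and Cohen* [12, Theorem 1]: for a subspace $\mathcal E$ of an $L^2$ space with $\dim\mathcal E\le k$, there is a random sample of at most $ck$ points whose weighted least squares fit $\mathcal Lf$ satisfies $\mathbb E\|f-\mathcal Lf\|^2\le c\operatorname{dist}(f,\mathcal E)^2$ for every $f$. The fit is linear in the sampled values.

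*Marcus, Spielman and Srivastava* [13, Theorem 1.4]: if independent, finitely supported random vectors satisfy $\sum\mathbb E\xi_i\xi_i^T\preceq I$ and $\mathbb E|\xi_i|^2\le a$, then some outcome has $\|\sum\xi_i\xi_i^T\|\le(1+\sqrt a)^2$. They assume that the sum equals $I$, which is arranged by adding short deterministic vectors.

**Lemma 4.2.** *Let $w$ be a linear functional on a finite weighted $\ell_2$ space, and let $\mathcal E$ be a subspace of dimension at most $k$. There is a finitely supported random functional $\widetilde w$, using at most $ck$ point values, with*

$$\mathbb E|\widetilde w(f)-w(f)|^2\le ck^{-1}\|w\|^2\operatorname{dist}(f,\mathcal E)^2\qquad\text{for all }f.$$

*Proof.* Rescale the coordinates so that the weights equal one, and assume $w\ne0$. Independently of $\mathcal L$, draw independent points $y_1,\dots,y_k$ with probabilities $w_y^2/\|w\|^2$. Set

$$\widetilde w(f)=w(\mathcal Lf)+\frac{\|w\|^2}{k}\sum_{i=1}^k\frac{(f-\mathcal Lf)(y_i)}{w_{y_i}}.$$

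Given $\mathcal L$, this has mean $w(f)$ and variance at most $k^{-1}\|w\|^2\|f-\mathcal Lf\|^2$. ∎

### 4.2. The Interpolation

**Theorem 4.3.** *Let $A$ and $D$ be as in Section 2.1, with $A$ possibly singular. Assume (2.1), and let $0<\varepsilon<1/2$. There is a set $C$ with $|C|\le n_c+6\varepsilon n$, and a prolongation $P$ with $RP=I$ for the injection $Ru=u|_C$, such that:*

1. *each row of $P$ has at most $c\log n$ nonzeros;*
2. *each vertex interpolates from points within distance $c\,\varepsilon^{-1}\log(\varepsilon^{-1}\log n)$;*
3. *estimate (2.2) holds with $K\le c\,m^2\eta_w^2\chi\,\varepsilon^{-3/2}$.*

*In particular, $\operatorname{nnz}(P^TAP)\le c\operatorname{nnz}(A)\log^2n$.*

*Proof.* Put $\delta=\varepsilon/\chi$, $r=\lceil2\varepsilon^{-1}\log(4k/\varepsilon)\rceil$ and $\nu=4r$. Apply Lemma 2.1 and Theorem 3.3. Let $Z$ contain each vertex independently with probability $\varepsilon$, and put $C_2=C_1\cup Z\cup\{o\}$.

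*Step 1: the random points.* Fix $x\in F\setminus X$, and write $\varphi=\varphi_x$ and $\|\cdot\|_x=\|\cdot\|_{x,\varphi}$. The function $(s,t)\mapsto s^2/t$ is convex for $t>0$, so $(\hat f^2/\hat\varphi)(Y_j)$ is a submartingale. Define

$$M_j(f)=\mathbb E_x\big[(\hat f^2/\hat\varphi)(Y_j)\big],\qquad N_j(f)=\mathbb E_x\big[(\hat f^2/\hat\varphi)(Y_j);\ Y_j\in C_2\big].$$

The forms $M_j$ increase to $\|\cdot\|_x^2$. The form $N_j$ depends only on the points of $Z$ at distance $j$ from $x$, and its mean over $Z$ is at least $\varepsilon M_j$. By Lemma 4.1, with probability at least $1-\varepsilon/2$,

$$M_{3r}(h)\le(1+\varepsilon)^r\sum_{j=3r+1}^{4r}N_j(h)\qquad\text{for all }h\in\mathcal E_x. \tag{4.1}$$

Let $\mathsf S$ be the event that none of $Y_1,\dots,Y_{3r}$ lies in $C_2$, and put $\theta=\mathbb E_x[\hat\varphi(Y_{3r});\mathsf S]$. If these positions avoid $C_1\cup\{o\}$, they are distinct. So the mean of $\theta$ over $Z$ is at most $2e^{-3\varepsilon r}$. With probability at least $1-\varepsilon/2$, we therefore have

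$$r(1+\varepsilon)^r\theta\le4\varepsilon^{-1}re^{-2\varepsilon r}\le4\varepsilon^{-2}e^{-\varepsilon r}\le1/k. \tag{4.2}$$

Call $x$ *good* if $x\notin Z$ and both (4.1) and (4.2) hold. Fix $Z$ so that at most $2\varepsilon n$ vertices lie in $Z$ or fail one of these inequalities.

*Step 2: a local row.* Let $x$ be good. Let $\alpha$ be the subprobability law of the first of $Y_1,\dots,Y_{3r}$ that lies in $C_2$. Let $\alpha'$ be the average of the laws of $Y_{3r+1},\dots,Y_{4r}$, restricted to $C_2$. By optional stopping,

$$\hat f(x)=\alpha(\hat f)+\lambda(f),\qquad\lambda(f):=\mathbb E_x[\hat f(Y_{3r});\mathsf S].$$

The Cauchy–Schwarz inequality gives $\lambda(f)^2\le\theta M_{3r}(f)$. By (4.1) and (4.2),

$$|\lambda(h)|\le k^{-1/2}\|\hat h\|_{\ell_2(\alpha'/\hat\varphi)}\qquad\text{for }h\in\mathcal E_x.$$

So some functional $w'$ of norm at most $k^{-1/2}$ on $\ell_2(\alpha'/\hat\varphi)$ satisfies $w'(\hat h)=\lambda(h)$ for all $h\in\mathcal E_x$. Put $w=\alpha+w'$. For every $h\in\mathcal E_x$,

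$$|\hat u(x)-w(\hat u)|=|\lambda(u-h)-w'(\hat u-\hat h)|\le2k^{-1/2}\|u-h\|_x. \tag{4.3}$$

*Step 3: a sparse row.* Let $\omega=(\alpha+\alpha')/\hat\varphi$. Optional stopping gives $\alpha(\hat\varphi)\le2$ and $\|\hat f\|_{\ell_2(\omega)}^2\le2\|f\|_x^2$. The first bound shows that $w$ has norm at most $3$ on $\ell_2(\omega)$.

Put $g=\Gamma((Lu)^2)$, with the square taken entrywise. By (3.1), $(u-\hat u)^2\le\tau g$. Since $g(Y_j)$ is a nonnegative supermartingale and $\hat\varphi\ge1$,

$$\|u-\hat u\|_{\ell_2(\omega)}^2\le2\tau g(x).$$

Apply Lemma 4.2 to $w$ and to the harmonic extensions of $\mathcal E_x$, obtaining $\widetilde w_x$. Write

$$u(x)-\widetilde w_x(u)=(u-\hat u)(x)+\big(\hat u(x)-w(\hat u)\big)+w(\hat u-u)+(w-\widetilde w_x)(u).$$

The preceding bounds and (4.3) give

$$\mathbb E|u(x)-\widetilde w_x(u)|^2\le c\Big(\tau g(x)+k^{-1}\min_{h\in\mathcal E_x}\|u-h\|_x^2\Big).$$

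Summing with (2.3) and (3.2), we obtain

$$\sum_{x\text{ good}}\mu_x\,\mathbb E|u(x)-\widetilde w_x(u)|^2\le\gamma\|Lu\|_\mu^2,\qquad\gamma=c\tau^2/\delta. \tag{4.4}$$

*Step 4: one matrix for all $u$.* Take the $\widetilde w_x$ independent. Let $\xi_x$ represent the functional $u\mapsto\sqrt{\mu_x}\,(u(x)-\widetilde w_x(u))$ in an orthonormal basis for $\|Lu\|_\mu$. Then (4.4) reads $\sum\mathbb E\xi_x\xi_x^T\preceq\gamma I$.

Taking traces shows that at most $\varepsilon n$ good vertices have $\mathbb E|\xi_x|^2>\gamma/\varepsilon$. Discard them. By [13], the others have an outcome with $\|\sum\xi_x\xi_x^T\|\le4\gamma/\varepsilon$.

Use these functionals as rows of $P$, omitting $o$, where $u$ vanishes. Put all remaining vertices in $C$, so that $C\supset C_1\cup Z$. The set $C_1$, the set $X$, Step 1 and the last deletion contribute at most $n_c+\varepsilon n$, $2\varepsilon n$, $2\varepsilon n$ and $\varepsilon n$ vertices, respectively. Estimate (2.2) holds with $K^2=4\gamma/\varepsilon$, which is the asserted bound.

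For singular $A$, apply the result to $(1-t)A+tD$ with $0<t<1$. This matrix has the same graph and satisfies (2.1). The resulting pairs obey $\|I-PR\|_D\le K$. As $t\downarrow0$, a subsequence has a fixed set $C$, a fixed pattern and a convergent $P$. Its limit has the required properties. ∎

For bounded degrees, the leading constant of (1.1) can be recovered.

**Corollary 4.4.** *Suppose in addition that $A$ is nonsingular, that the aggregates are connected, and that the degrees are at most $\Delta$. Then some prolongation with at most $2n_c+6\varepsilon n$ columns has Galerkin error at most $(1+\varepsilon)\eta_w\|D^{-1/2}Au\|$ in energy. It has $O(\log n)$ nonzeros per row and column supports of diameter $O(\log\log n)$, with constants depending on $\Delta,m,\eta_w,\chi,\varepsilon$.*

*Proof.* The vector $e=u-(I-L)^tPRu$ equals $(I-(I-L)^t)u+(I-L)^t(u-PRu)$. Since $L$ is $D$-self-adjoint with spectrum in $[0,1]$,

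$$\|Le\|_D\le(1+K/t)\|Lu\|_D,\qquad\|e\|_A\le(t+K)\|Lu\|_D.$$

Take $t=\lceil2K/\varepsilon\rceil$, and apply (1.1) to $e$ with a sufficiently large $j$ independent of $n$. The prolongation is $[\,(I-L)^tP,\ \widetilde P_j\,]$. ∎

## 5. Lower bounds

Fix $d>10^6$ such that $d-1$ is a prime congruent to $1$ modulo $4$. In this section $A$ is the Laplacian of an unweighted $d$-regular graph, and $D=2dI$. We fix $m$ and $K$, and constants may depend on them. The ball of radius $\rho$ about $x$ is denoted by $\mathcal N_\rho(x)$.

Call $(P,R)$ *admissible* if:

- it satisfies (2.2);
- $R$ has at most $n/2$ rows;
- for some partition into connected aggregates of size at most $m$, each row of $R$ is supported in one aggregate.

The pair has *radius $\nu$* if $P_{xj}\ne0$ implies that the aggregate of row $j$ meets $\mathcal N_\nu(x)$. Injection corresponds to singleton aggregates. Thus the definition covers the form of Theorem 4.3 as well as that of [1].

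Let $s_x$ count the nonzeros in row $x$ of $P$, and let $z_x$ be row $x$ of $I-PR$. For an admissible pair,

$$z_x\cdot\mathbf 1=0,\qquad\|z_x\|\le K,\qquad s_x\ge1,\qquad|\operatorname{supp}z_x\cup\{x\}|\le2ms_x. \tag{5.1}$$

### 5.1. Graphs Built from Expander Blocks

By [14], for every large $g$ there is a $d$-regular graph $G_0$ on a set $V_0$ of $n_0\le e^{cg}$ vertices, with girth at least $g$, whose adjacency matrix has norm at most $2\sqrt d$ on vectors of sum zero. Let $\mathbb T$ be the $d$-regular tree. The averaging operator $\mathcal S=I-A/d$ has norm at most $1/2$ both on those vectors and on $\ell_2(\mathbb T)$.

Fix $b\ge2$ with $(d-1)^b\ge200m$. Choose a maximal set of vertices at mutual distances greater than $2b$, and mark one edge at each as *cut*. The cut edges form a matching. Their endpoints, called *ports*, number at most $n_0/(100m)$. In the rooted universal cover, every subtree contains a cut edge within $4b+3$ levels of its top: descend $2b+2$ levels and use maximality.

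A *block lift* is a covering graph of $G_0$ on $V_0\times\mathcal Q$ in which uncut edges preserve the second coordinate. Its *blocks* are the sets $V_0\times\{q\}$. They are connected, since $G_0$ has edge expansion greater than one. Hence a connected component of a block lift is again a block lift.

**Lemma 5.1.** *Let $(P,R)$ be admissible on a block lift, with $g$ large. There are at least $n/40$ vertices $x$, called* free, *with the following property.*

*Let $1\le\rho<g/2-2$ and $s\ge2$. Let $z$ be $e_x$ minus a combination of rows of $R$ whose aggregates lie in $\mathcal N_\rho(x)$, and suppose $|\operatorname{supp}z\cup\{x\}|\le s$. Regard $z$ as a vector on $\mathbb T$, rooted at $x$, and put $y=A_{\mathbb T}^{-1}z$. Then some $t\ne x$ in $\mathcal N_{\rho+1}(x)$ has no point of $\operatorname{supp}z$ in its subtree and satisfies $|y(t)|\ge(s\rho)^{-c}$.*

*Proof. Step 1: the free vertices.* At least a quarter of the blocks contain the aggregates of at most $2n_0/3$ rows of $R$. Fix such a block $\mathcal B$. For $B\subset\mathcal B$, let $\mathcal V(B)$ consist of the vectors $v$ such that

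- $v$ is supported in $\mathcal B$ and vanishes on every aggregate containing a port of $\mathcal B$;
- $Rv=0$, and $Av=0$ on $B$.

An aggregate that meets $\mathcal B$ and leaves it contains one of its ports. So the codimension of $\mathcal V(B)$ in $\mathbb R^{\mathcal B}$ is at most $2n_0/3+n_0/100+|B|$.

Call $t\in\mathcal B$ free if some $v\in\mathcal V(B)$ has $v(t)=1$ and $\|v\|\le3$. At any other $t$, the projection onto $\mathcal V(B)^\perp$ has diagonal entry above $8/9$. Thus at most $0.82n_0$ vertices are not free, as long as $|B|\le n_0/20$.

A neighbor of $w$ is *usable* if it is free, lies outside $B$, and lies outside the aggregate of $w$. Start from $B=\emptyset$, and repeatedly add to $B$ a vertex of $\mathcal B\setminus B$ with fewer than three usable neighbors. The sets of usable neighbors can only shrink during this process.

Suppose that $|B|$ reaches $\lfloor n_0/20\rfloor$. Let $X$ consist of $B$ and the vertices that are not free. Then $|X|\le0.9n_0$, and $X$ contains the ports. Identify $\mathcal B$ with $V_0$. At each $w\in B$, all but at most two edges of $G_0$ lead to $X$ or lie within an aggregate. Edges of the latter kind form a forest. The expander mixing lemma gives

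$$(d-2)|B|\le0.9d|B|+2\sqrt d\,n_0+2n_0,$$

which is false for $d>10^6$.

The process therefore stops earlier, leaving at least $n_0/10$ free vertices in the block. Call the vertices of $\mathcal B\setminus B$ *active*. Each has three usable neighbors.

*Step 2: a locally harmonic vector.* Let $x\in\mathcal B$ be free. In the tree $\mathcal N_{\rho+1}(x)$, form clusters by joining along edges that lie within an aggregate or have an endpoint in $B$. For free $t$, let $\phi_t$ be a vector witnessing that $t$ is free, restricted to the cluster of $t$.

Every aggregate within $\mathcal N_\rho(x)$ lies in one cluster, and so does the closed neighborhood of every $w\in B\cap\mathcal N_\rho(x)$. Hence $\phi_t$ is annihilated by the rows of $R$ occurring in $z$. Also, $A\phi_t$ vanishes at all inactive vertices of $\mathcal N_\rho(x)$; outside $\mathcal B$, this holds because $\phi_t$ vanishes at the ports.

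Let $N(w)$ count the points of $\operatorname{supp}z\cup\{x\}$ in the subtree of $w$, and put $S=\{w:N(w)\ge1\}$. An active $w\in S$ has two usable children, so one of them, $t(w)$, satisfies $N(t(w))\le N(w)/2$. The cluster of $t(w)$ has $t(w)$ as its top vertex. In particular, these clusters are disjoint. Define

$$v_0=\phi_x,\qquad v_{i+1}=v_i+\sum_{w\in S\text{ active}}(Av_i)(w)\,\phi_{t(w)}.$$

Then $\|v_{i+1}\|\le(1+6d)\|v_i\|$. The vector $e_w+A\phi_{t(w)}$ is supported in the subtree of $t(w)$. By induction, $N\le2^{-i}s$ on $S\cap\operatorname{supp}Av_i$. After $\lfloor\log_2s\rfloor+1$ steps, we obtain $v$ with

$$Av=0\text{ on }S,\qquad z\cdot v=v(x)=1,\qquad\|v\|\le s^c.$$

*Step 3: duality.* We have $1=y\cdot A_{\mathbb T}v\le2d\,s^c\|y\|_{\ell_2(\mathbb T\setminus S)}$. The Green function of $\mathbb T$ is proportional to $(d-1)^{-\operatorname{dist}}$. So on each subtree hanging off $S$, the value of $y$ is divided by $d-1$ at each level. The squared norm on such a subtree is therefore at most twice the squared value at its top. There are at most $2ds\rho$ such subtrees, and the claim follows. ∎

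Let $\nabla$ denote the difference along an oriented edge. The decay in Step 3 also shows that an edge $e$ within $i$ levels below $t$ satisfies

$$|\nabla y(e)|\ge d^{-i}(s\rho)^{-c}. \tag{5.2}$$

### 5.2. Prolongations of a Given Radius

Our first graphs are abelian covers with many harmonic coordinates, as in the theory of crystal lattices [15].

**Theorem 5.2.** *For all $m$ and $K$, there are arbitrarily large connected $d$-regular graphs on which every admissible pair of radius $\nu$ satisfies*

$$\nu\ge c^{-1}\log\log n,\qquad\operatorname{nnz}(P)\ge\frac{n\log n}{c\,\nu}.$$

*Proof.* Here $k$ denotes a large integer, and $g=\lceil5k\log k\rceil$. Call $(s,\rho)$ *small* if $2\le s\le k/2$, $\rho\ge1$ and $s\rho\le k\log k$.

*Step 1: random flows.* Orient the edges of $G_0$, and let $A_0$ be its Laplacian. The matrix $\Pi=I-\nabla A_0^+\nabla^T$ projects orthogonally onto the divergence-free flows. Let $a_1,\dots,a_k$ be independent standard Gaussian vectors on the cut edges, extended by zero.

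For $z$ of sum zero supported in $\mathcal N_\rho(x)$, let $J_z$ be the sum over $v$ of $z(v)$ times the oriented path from $x$ to $v$. Then $\nabla^TJ_z=z$. Let $\zeta_z$ be the restriction of $\Pi J_z$ to the cut edges, so that $\langle J_z,\Pi a_j\rangle=\langle\zeta_z,a_j\rangle$. We can fix the $a_j$ so that

$$\max_j\|\Pi a_j\|_\infty\le k,\qquad\sum_j\langle\zeta_z,a_j\rangle^2\ge k^{-c}\|\zeta_z\|^2, \tag{5.3}$$

for all $x$, all small $(s,\rho)$, and all such $z$ with at most $s$ nonzeros.

Indeed, the first bound fails with probability at most $kdn_0e^{-k^2/2}$. For the second, there are at most $k^{ck}$ choices of center and support, because balls have at most $d^{\rho+1}$ vertices. For each choice, the $\zeta_z$ form a space of dimension at most $k/2$. On it, the $a_j$ define a standard Gaussian matrix with $k$ rows. If its least singular value is below $\delta/\sqrt k$, some column is within $\delta$ of the span of the others. For $\delta<1$, this has probability at most $k\delta^{k/2}$. Taking $\delta$ to be a sufficiently negative fixed power of $k$ proves (5.3).

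*Step 2: the graph.* Let $W$ be a large fixed power of $k$, chosen below, and put $\mathcal Q=(\mathbb Z/W^2\mathbb Z)^k$. For an oriented edge $e=(v,v')$, join $(v,q)$ to $(v',q')$, where $q_j'=q_j+\lfloor Wa_j(e)\rfloor$. Take a connected component of this block lift. Its size satisfies $n\ge n_0$ and $\log n=O(k\log k)$.

Write $\Pi a_j=a_j-\nabla f_j$, and define

$$u_j(v,q)=\exp\big(2\pi\mathrm i\,(q_j/W^2-f_j(v)/W)\big).$$

Along an edge $e$, the phase changes by $2\pi(\Pi a_j)(e)/W+O(W^{-2})$. The first order terms cancel at each vertex, so $|Au_j|\le ck^2W^{-2}$. By (2.2), applied to real and imaginary parts, at least $n/80$ free vertices $x$ satisfy

$$\sum_j|z_x\cdot u_j|^2\le ck^5W^{-4}. \tag{5.4}$$

*Step 3: these rows are not small.* Take such an $x$. Put $z=z_x$, $\rho=\nu+m$ and $s=\max\{2,|\operatorname{supp}z\cup\{x\}|\}$, and suppose that $(s,\rho)$ is small. Identify the ball about $x$ with its image in $G_0$. By (5.1) and Taylor's formula,

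$$\frac{z\cdot u_j}{u_j(x)}=\frac{2\pi\mathrm i}{W}\langle\zeta_z,a_j\rangle+O\big(\sqrt s\,\rho^2k^2W^{-2}\big).$$

Together with (5.3) and (5.4), this gives $\|\zeta_z\|\le k^c/W$, with $c$ independent of $W$.

On the other hand, Lemma 5.1 and (5.2) provide a cut edge $e$, within distance $\rho+4b+4$ of $x$, with $J_z(e)=0$ and $|\nabla y(e)|\ge k^{-c}$. On this edge, $\zeta_z(e)=-\nabla A_0^+z(e)$. Both $A_0^+z$ and $y$ are given by the series $d^{-1}\sum_i\mathcal S^iz$, on $G_0$ and on $\mathbb T$ respectively. The first $k$ terms agree because of the girth, and the remainders are $O(2^{-k})$. Hence $\|\zeta_z\|\ge k^{-c}$. This is a contradiction once $W$ is a large enough power of $k$.

Therefore $s>k/2$ or $s\rho>k\log k$. Since $s\le d^{\rho+1}$, either alternative forces $\rho\ge c^{-1}\log k$, and then $s\rho\ge c^{-1}k\log k$. Finally, $s\le2ms_x$, and $\rho\le2\nu$ for large $k$. Summing over these $n/80$ vertices completes the proof. ∎

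Every $d$-regular graph has connected aggregates with between $d+1$ and $d^2+1$ vertices, grown from a maximal set of centers at mutual distances at least three. Piecewise constants on them satisfy (2.1) with a constant depending only on $d$. Theorem 4.3 with $\varepsilon=1/36$ and Theorem 5.2 now give the following.

**Corollary 5.3.** *Fix $m$ and a sufficiently large $K$. Every connected $d$-regular graph has an admissible pair of radius $O(\log\log n)$ with $\operatorname{nnz}(P)=O(n\log n)$. On an infinite family of such graphs, all admissible pairs have radius $\Omega(\log\log n)$, and those of radius $O(\log\log n)$ have $\operatorname{nnz}(P)=\Omega(n\log n/\log\log n)$.*

### 5.3. Arbitrary Sparsity Patterns

To make distant coarse points ineffective as well, we use the mod 2 homology covers of Arzhantseva, Guentner and Špakula [16].

**Theorem 5.4.** *For all $m$ and $K$, there are arbitrarily large connected $d$-regular graphs on which every admissible pair, of any radius, satisfies*

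$$\operatorname{nnz}(P)\ge n(\log\log n)^{1/c}.$$

*Proof.* Let $s$ be large. Put $g=s^2$, $h=\lceil c_1\log s\rceil$, $p=d^{-3h}$ and $g_1=p^{-2}$, where $c_1\ge2$ is a constant chosen below.

*Step 1: the graph.* Let $N$ be the number of cut edges of $G_0$. By [17], there is a $2N$-regular graph $H$ of girth above $g_1$ with at most $(2N)^{cg_1}$ vertices. Form the cover whose vertices are pairs $(q,\sigma)$ with $q\in V(H)$ and $\sigma\subset E(H)$. An edge $f=qq'$ joins $(q,\sigma)$ to $(q',\sigma\triangle\{f\})$. Let $\widetilde H$ be a component.

By Petersen's theorem, $H$ splits into $N$ two-factors. Orient their cycles, and use the resulting $N$ permutations of $V(\widetilde H)$ to lift the $N$ cut edges. We obtain a connected block lift, whose blocks contract to $\widetilde H$, with $\log\log n\le s^{O(1)}$.

Each vertex $v$ inherits a set $\sigma(v)$, and each lifted cut edge $e$ inherits a label $f(e)\in E(H)$. Within a ball of radius $g/3$ the labels are distinct, since they belong to different two-factors.

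*Step 2: a smooth random vector.* Let $\xi_f$, $f\in E(H)$, be independent signs, negative with probability $p$. Put

$$u_0(v)=\prod_{f\in\sigma(v)}\xi_f,\qquad u=\mathcal S^hu_0.$$

The value $|Au(x)|$ depends only on the signs of the at most $d^{h+2}$ cut edges in $\mathcal N_{h+1}(x)$. It is zero if none is negative. It equals $2|\nabla\mathcal S^he_x(e)|$ if only $e$ is negative, and it never exceeds $2d$. Hence

$$\mathbb E|Au(x)|^2\le8dp\,4^{-h}+4p^2d^{2h+6}\le cp\,4^{-h}. \tag{5.5}$$

Fix $x$, and define

$$\Delta(v)=\sigma(x)\triangle\sigma(v),\qquad\psi_e(v)=(1-2p)^{|\Delta(v)|-1}\,\mathbf 1[f(e)\in\Delta(v)].$$

The covariance of $u_0(x)u_0(v)$ with $\xi_{f(e)}$ is $4p(1-p)\psi_e(v)$. By the Cauchy–Schwarz inequality, every cut edge $e$ gives

$$\mathbb E(z_x\cdot u)^2\ge4p(1-p)\,(z_x\cdot\mathcal S^h\psi_e)^2. \tag{5.6}$$

*Step 3: the nearby part of a sparse row.* Let $x$ be free, with $2ms_x\le s$. By the pigeonhole principle, there is $\rho$ with $1\le\rho\le1+3hs$ such that each aggregate used by row $x$ lies in $\mathcal N_\rho(x)$ or outside $\mathcal N_{\rho+3h}(x)$. Split $z_x=z'+z''$ accordingly, and apply Lemma 5.1 to $z'$.

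Choose $s+1$ descendants of $t$ at depth $\lceil\log s\rceil$ below it, and a cut edge within $4b+3$ levels below each. These *candidates* lie in $\mathcal N_{\rho+h}(x)$, and none lies beyond another. By (5.2), they satisfy $|\nabla y(e)|\ge s^{-c_2}$. Here $c_2$ is independent of $c_1$, because $\rho\le s^2$ for large $s$.

For a candidate $e$, oriented away from $x$, let $\mathbf 1_e$ indicate the subtree beyond it. On $\mathcal N_{\rho+h}(x)$ we have $\psi_e=\mathbf 1_e+O(ps^2)$. Moreover,

$$z'\cdot\mathbf 1_e=0,\qquad\mathbf 1_e-\mathcal S^h\mathbf 1_e=d^{-1}\sum_{i<h}\mathcal S^iA\mathbf 1_e,$$

and $A\mathbf 1_e$ is the difference of the unit vectors at the two ends of $e$. Therefore

$$z'\cdot\mathcal S^h\psi_e=-\nabla y(e)+O(2^{-h}+ps^3). \tag{5.7}$$

*Step 4: the distant part.* We claim that each $v\in\operatorname{supp}z''$ satisfies $\mathcal S^h\psi_e(v)\le p$ for all candidates but at most one. If $|\Delta(v)|>g_1/3$, this follows from $(1-2p)^{g_1/3-h-1}\le p$.

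Otherwise, consider $v'\in\mathcal N_h(v)$. The edge set $\Delta(v')$ is too small to contain a cycle of $H$, and its mod 2 boundary is $q(x)+q(v')$. So it is the unique short path from $q(x)$ to $q(v')$. All these blocks thus lie in a tree of blocks isomorphic to the ball of radius $g_1/3+h$ in $H$. Furthermore, $\psi_e(v')\ne0$ exactly when $v'$ lies beyond $e$ in this tree.

No candidate lies beyond another in the tree of blocks, since the labels near $x$ are distinct. No walk of $h$ steps from $v$ reaches a candidate. This proves the claim.

As $z''$ has at most $s$ nonzeros, some candidate satisfies $|z''\cdot\mathcal S^h\psi_e|\le pK\sqrt s$. For large $c_1$, (5.6) and (5.7) now give

$$\mathbb E(z_x\cdot u)^2\ge\tfrac12\,p\,s^{-2c_2}.$$

By (2.2) and (5.5), at most $cn4^{-h}s^{2c_2}$ vertices can satisfy this bound. That is below $n/80$ if $c_1$ is large enough. So at least $n/80$ free vertices have $s_x>s/(2m)$, and the theorem follows from $\log\log n\le s^{O(1)}$. ∎

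## 6. Conclusions

For graph Laplacians with bounded $m$, $\eta_w$ and $\chi$, the logarithmic radius required by the estimate of [1] can be reduced to $O(\log\log n)$, with $O(\log n)$ nonzeros per row and a small fixed fraction of additional coarse points. Among admissible pairs, this radius is optimal in the worst case, the fill at this radius is optimal within a factor $\log\log n$, and $O(n)$ nonzeros do not suffice at any radius.

Three questions remain open. The construction uses global information and nonconstructive selection, so an efficient setup is still missing. For unrestricted patterns, the worst-case number of nonzeros per row is only located between a power of $\log\log n$ and $\log n$. Finally, our lower bounds do not cover prolongations that have no stable restriction supported on aggregates.
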